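# Hamiltonian Learning under Unknown Dissipation in Time Sublinear in the Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the evolution time needed to learn the Hamiltonian of an open quantum system when neither the Hamiltonian nor the dissipator support is known. Romanov et al. showed that the Hamiltonian disjoint from the dissipator (HDD) of an $M$-sparse Lindbladian can be learned to accuracy $\varepsilon$ in total time $\tilde O(M^2/\varepsilon)$. We reduce this to $\tilde O(M^{3/4}/\varepsilon)$ with no further assumption on the Lindbladian. The same polynomial-time algorithm takes time $\tilde O(\sqrt M/\varepsilon)$ whenever the dissipative rates below $\varepsilon/\sqrt M$ sum to at most $\varepsilon/\sqrt M$, and we prove that this is optimal on that class. The main ingredient is a non-stabilizer code that corrects a given set of Pauli errors and simultaneously retains every Hamiltonian term outside their footprint, at an amortized time overhead of two. With Clifford operations alone, we obtain $\tilde O(M/\varepsilon)$.

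## I. Introduction

Calibrating a quantum device requires learning its Hamiltonian from its dynamics, and the basic cost of doing so is the total evolution time. For closed systems this cost can scale as $1/\varepsilon$, the Heisenberg limit, even when the interaction terms are unknown [4–7]. Markovian noise generally degrades the scaling to $1/\varepsilon^2$. Quantum error correction (QEC) can restore it if the noise is known and is sufficiently different from the signal [2, 3].

Romanov et al. [1] removed the need to know the noise. They learn the HDD coefficients in time $\tilde O(M^2/\varepsilon)$ and show that no larger set of coefficients is uniformly Heisenberg-learnable. Their random stabilizer codes retain a given unknown Hamiltonian term with probability of order $1/M$, so most of the signal is discarded together with the noise. Is this loss necessary?

We show that it is not. We construct a code that spreads the evolution of one probe over many logical registers and cancels only the collective action of the errors. Each register then evolves under the whole Hamiltonian outside the dissipator footprint. This leads to a learner whose evolution time is sublinear in $M$. We also prove a lower bound showing that the size of the dissipator carries a cost of its own. Appendix A reviews related work and credits the techniques we reuse.

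## II. Overview of Results

We use the model of [1]. The learner has noiseless ancillas and controls, and forward access to $e^{t\mathcal L}$ for an $n$-qubit Lindbladian

$$
\mathcal L(\rho)=-i\sum_{P\in\mathcal S_H}h_P[P,\rho]+\sum_{P,Q\in\mathcal S_D}a_{PQ}\Big(P\rho Q-\tfrac12\{QP,\rho\}\Big).
$$

Here $\mathcal S_H,\mathcal S_D$ are unknown sets of nonidentity Paulis, $a\succeq0$, and $|h_P|,|a_{PQ}|\le1$. Only a bound $M\ge|\mathcal S_H|+|\mathcal S_D|^2$ is given. Put $M_D=\max\{1,|\mathcal S_D|\}\le\sqrt M$.

The *footprint* $\mathfrak D$ consists of $\mathcal S_D$ and all products of two distinct elements of $\mathcal S_D$, modulo phase. The HDD coefficients are the $h_P$ with $P\notin\mathfrak D$. We measure weak dissipation by the tail

$$
\Gamma(\nu)=\sum_{P:\;a_{PP}<\nu}a_{PP},
$$

and call $\mathcal L$ *resolvable* if $\Gamma(\varepsilon/\sqrt M)\le\varepsilon/\sqrt M$. This holds whenever no rate $a_{PP}$ lies between $\varepsilon/M$ and $\varepsilon/\sqrt M$. In particular, it holds for any fixed dissipator, and all Hamiltonians, once $\varepsilon$ is small.

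**Sublinear Heisenberg-limited learning.** Our algorithm adapts to the tail without being told anything about it.

> **Result 1 (Ansatz-free HDD learning).** A polynomial-time quantum algorithm estimates all HDD coefficients to accuracy $\varepsilon$, with high probability, in total evolution time $\tilde O(T_\star)$, where
> $$T_\star=\inf_{\nu>0}\Big[\frac{\sqrt M}{\varepsilon}+\frac1\nu+\frac{M\,\Gamma(\nu)}{\varepsilon^2}\Big].$$
> For every $\mathcal L$, this time is $\tilde O(\sqrt{MM_D}/\varepsilon)\le\tilde O(M^{3/4}/\varepsilon)$. For resolvable $\mathcal L$, it is $\tilde O(\sqrt M/\varepsilon)$.

The last two claims follow by taking $\nu=\varepsilon/\sqrt{MM_D}$, with $\Gamma(\nu)\le M_D\nu$, and $\nu=\varepsilon/\sqrt M$.

**Optimality.** The dissipator enters $M$ quadratically. The next result shows that this is more than a convention.

> **Result 2 (Lower bound).** Fix budgets $|\mathcal S_H|\le m_H$ and $|\mathcal S_D|\le m_D$ with $m_H\ge m_D$, and let $M=m_H+m_D^2$. For small $\varepsilon$, HDD learning of resolvable Lindbladians requires time $\Omega\big((\sqrt{m_H}+m_D)/\varepsilon\big)=\Omega(\sqrt M/\varepsilon)$.

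**Clifford-only learning.** Result 1 uses non-Clifford gates and polynomially many ancillas. We also improve the bound of [1] with its own gate set and no more ancillas.

> **Result 3 (Clifford HDD learning).** With Clifford operations, $n+1$ ancillas and polynomial classical processing, time $\tilde O(M/\varepsilon)$ suffices for every $\mathcal L$.

| | Lindbladians | Controls | Evolution time |
|---|---|---|---|
| Ref. [1] | all | Clifford | $\tilde O(M^2/\varepsilon)$ |
| Result 3 | all | Clifford | $\tilde O(M/\varepsilon)$ |
| Result 1 | all | polynomial-size circuits | $\tilde O(M^{3/4}/\varepsilon)$ |
| Results 1 and 2 | resolvable | polynomial-size circuits | $\tilde\Theta(\sqrt M/\varepsilon)$ |

The formal statements are Theorems 1–3 in Appendices E–G.

## III. Constant-Rate QEC Reshaping

Consider first a one-qubit probe with $Z$ noise. A stabilizer code that detects $Z$ cannot retain both $X$ and $Y$, because $XY\propto Z$. Take instead $N$ logical qubits, write $\bar P=N^{-1}\sum_jP_j$, and superpose two encodings with equal weight.

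- The *signal branch* swaps a uniformly superposed logical qubit into the probe. Each probe Pauli $P$ then acts as $\bar P$.
- The *compensation branch* prepares the probe and a reference in $\sqrt{(1-\bar Z)/2}\,|00\rangle+\sqrt{(1+\bar Z)/2}\,|11\rangle$. Here $Z$ acts as $-\bar Z$, while $X$ and $Y$ act as zero.

Together they give $Z\mapsto0$, $X\mapsto\bar X/2$ and $Y\mapsto\bar Y/2$.

For a general footprint, compensation requires $I-\sum_{Q\in\mathfrak D}Q^T\otimes\bar Q$ to be positive. This can fail. However, when $N$ exceeds $|\mathfrak D|$ by a logarithmic factor, it fails only on a negligible fraction of the dimensions. We start the logical registers as halves of Bell pairs. They remain maximally mixed under any Hamiltonian, so they have negligible weight on the bad subspace. Appendix C gives the details.

## IV. Dissipator Structure Learning

Short-time Bell sampling reveals the strong dissipator terms. The undiscovered terms have two effects. Their coherences with corrected terms shift the Hamiltonian, but only inside $\mathfrak D$, so we learn the shifted Hamiltonian. Their own jumps limit the length of a run. Our main code misdecodes only an $O(M_D/M)$ fraction of those jumps, and we discard the runs in which the others occur. Appendix D balances the time spent finding weak terms against the cost of tolerating them.

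## V. Hamiltonian Learning

Let $R$ be the difference between the shifted Hamiltonian and its current estimate. If a high Schatten norm of $R$ is at most $\eta$, we can sample each Pauli $P$ with probability proportional to its squared coefficient $R_P^2$. All coefficients above $\varepsilon$ then appear within time $\tilde O(\eta/\varepsilon^2+M/\eta)$.

Bounding the coefficients by $O(\varepsilon)$ gives only $\eta=O(M\varepsilon)$, since small terms can add coherently. We therefore reduce the norm directly. Weighting each sampled $P$ by an estimate of $1/R_P$ gives a nearly unbiased estimator of the operator $R$, and matrix concentration halves $\eta$ in time $\tilde O(M/\eta)$. The reciprocal comes from a Ramsey experiment whose duration doubles until a random stopping time. Appendix E contains the analysis.

## VI. Conclusion and Outlook

HDD learning takes time sublinear in the sparsity for every Lindbladian, and time $\tilde\Theta(\sqrt M/\varepsilon)$ on the resolvable class. Two questions remain.

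**The remaining window.** When many rates lie between $\varepsilon/M$ and $\varepsilon/\sqrt M$, we do not determine the optimal exponent of $M$. Over all Lindbladians it lies between $1/2$ and $3/4$.

**Control resources.** Our time steps are inverse polynomial and have not been optimized. We do not know whether Clifford controls can achieve sublinear time.

## References

[1] N. Romanov, P. Ivashkov, W. Gong, I. Kannan, A. Gu, H.-Y. Hu, S. F. Yelin, *Learning arbitrary Lindbladians with quantum error correction*, arXiv:2606.18188.

[2] S. Zhou, M. Zhang, J. Preskill, L. Jiang, Nat. Commun. **9**, 78 (2018).

[3] R. Demkowicz-Dobrzański, J. Czajkowski, P. Sekatski, Phys. Rev. X **7**, 041009 (2017).

[4] H.-Y. Huang, Y. Tong, D. Fang, Y. Su, Phys. Rev. Lett. **130**, 200403 (2023).

[5] H.-Y. Hu et al., arXiv:2502.11900.

[6] S. D. Sinha, Y. Tong, arXiv:2509.07937.

[7] A. Abbas et al., arXiv:2509.09813.

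[8] W. Górecki, S. Zhou, L. Jiang, R. Demkowicz-Dobrzański, Quantum **4**, 288 (2020).

[9] Y. Luo, L. Wang, H. Chen, arXiv:2611.15487.

[10] Z. Chen, Z. Yu, arXiv:2607.28610.

[11] E. He, Z. Li, N. Scully, S. Zhou, Y. Yang, arXiv:2606.13638.

[12] M. Shin, Y. Tong, arXiv:2609.26596.

[13] A. Zhao, arXiv:2410.21635.

[14] T. Odake, H. Kristjánsson, A. Soeda, M. Murao, arXiv:2303.09788.

[15] W. J. Huggins et al., arXiv:2111.09283.

[16] J. van Apeldoorn, A. Cornelissen, A. Gilyén, G. Nannicini, *Quantum tomography using state-preparation unitaries*, SODA (2023).

[17] M. C. Caro, ACM Trans. Quantum Comput. **5**(2) (2024).

[18] D. Achlioptas, F. McSherry, J. ACM **54**(2) (2007).

[19] R. Ahlswede, A. Winter, IEEE Trans. Inf. Theory **48**, 569 (2002).

[20] A. W. Harrow, A. Hassidim, S. Lloyd, Phys. Rev. Lett. **103**, 150502 (2009).

[21] D. W. Berry, A. M. Childs, R. Cleve, R. Kothari, R. D. Somma, Phys. Rev. Lett. **114**, 090502 (2015).

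[22] S. Kimmel, G. H. Low, T. J. Yoder, Phys. Rev. A **92**, 062315 (2015).

[23] K. Mølmer, Phys. Rev. Lett. **114**, 040401 (2015).

## Appendix A: Related Work

**Learning and metrology under dissipation.** The closest work is [1], whose bound is the best we know of for HDD learning. From it we take the problem, the strategy of identifying and then correcting heavy dissipator terms, and the observation that weak–strong coherences bias the Hamiltonian. QEC metrology treats specified parameters under known noise [2, 3, 8] or parametrized noise [9]. Chen and Yu [10] learn all Lindbladian coefficients without control, with $1/\varepsilon^2$ scaling.

**Closed systems.** Refs. [6, 7] improve the $\tilde O(M^2/\varepsilon)$ bound of [5] to $\tilde O(M/\varepsilon)$. He et al. [11] obtain $\tilde\Theta(d/\varepsilon)$ at high precision for dense Hamiltonians in dimension $d$. Up to logarithms, this already gives the $\sqrt{m_H}$ part of Result 2. The contributions claimed here concern nonzero dissipation.

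**Techniques.** Subtracting an estimate and Bell sampling the residual follows [5, 13]. Linear transformations of unknown Hamiltonian dynamics appear in [14]. Lemma 4(b) is an error-corrected analogue of estimating $k$ observables at cost $\sqrt k$ [15, 16]. Chebyshev differentiation is used in [1, 17], and reweighted sampling of matrix entries in [18]. Our lower bound combines the truncated Dyson argument of [12] with the compensated deformation of [1]. Result 3 combines the random codes of [1] with isolation of single terms, as in [7].

## Appendix B: Preliminaries

Assume $M\ge2$ and $\varepsilon\le1/2$, and put $\ell=\lceil\log_2(M/\varepsilon)\rceil$. The notation $\tilde O$ hides powers of $\ell$. A quantity is *negligible* if, for any prescribed constant $c$, it can be made at most $(\varepsilon/M)^c$ by increasing the constants in the algorithm and the degree of its polynomial gate count. We fix $\theta=C\ell$ for a large constant $C$.

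Let $\tau$ be the normalized trace, $\|X\|_p=\tau(|X|^p)^{1/p}$, and $\|X\|$ the operator norm. For a map between different spaces, $\tau$ is normalized on the domain. We write $X\approx X'$ when $\|X-X'\|_2$ is negligible. Pauli coefficients are $X_P=\tau(PX)$.

Let $|X\rangle\!\rangle=(X\otimes I)|\Phi\rangle$, where $|\Phi\rangle$ is the normalized maximally entangled state. For every unitary $U$,

$$
\big\|(X\otimes I)|U\rangle\!\rangle\big\|=\|X\|_2. \tag{1}
$$

We use the following form of the Ahlswede–Winter argument [19].

**Lemma 1 (Concentration).** Let $X_1,\dots,X_N$ be independent, possibly deterministic, Hermitian operators, with $X_j$ acting on $\mathcal H_0\otimes\mathcal H_j$. Let $\mathbb E_j$ denote expectation combined with the normalized partial trace over $\mathcal H_j$. Suppose $\mathbb E_jX_j=0$, $\mathbb E_jX_j^2\preceq vI$ and $\|X_j\|\le b$. Then, for $0\le\vartheta\le1/b$,

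$$
\mathbb E\,\tau\cosh\Big(\vartheta\sum_jX_j\Big)\le e^{Nv\vartheta^2}.
$$

*Proof.* Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb E_je^{\pm\vartheta X_j}\preceq e^{v\vartheta^2}I$. Split off $X_N$ with the Golden–Thompson inequality $\tau(e^{A+B})\le\tau(e^Ae^B)$. The remaining sum is independent of $X_N$ and acts trivially on $\mathcal H_N$, so $e^{\pm\vartheta X_N}$ can be replaced by its $\mathbb E_N$. Iterate. ∎

## Appendix C: Constant-Rate QEC Reshaping

Fix a known set $\hat{\mathcal S}=\{E_1,E_2,\dots\}\subseteq\mathcal S_D$, and put $E_0=I$. Its footprint $\hat{\mathfrak D}\subseteq\mathfrak D$ has at most $M$ elements.

Factor $a$ to write the dissipator with at most $M_D$ jump operators $L_\mu=S_\mu+W_\mu$. Here $S_\mu$ is supported on $\hat{\mathcal S}$ and $W_\mu$ on $\mathcal S_D\setminus\hat{\mathcal S}$. Define

$$
K=\sum_\mu W_\mu^\dagger W_\mu,\qquad \gamma=\tau(K)=\sum_{P\notin\hat{\mathcal S}}a_{PP}.
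$$

With $H=\sum_Ph_PP$, let $H^\star$ be obtained from

$$
H+\frac i2\sum_\mu\big(S_\mu^\dagger W_\mu-W_\mu^\dagger S_\mu\big)
$$

by deleting the terms in $\hat{\mathfrak D}$. Each pair of a corrected and an uncorrected Pauli adds one term, which lies in $\mathfrak D$ and has magnitude at most one. Hence $H^\star$ is traceless, has at most $M$ terms, and satisfies

$$
\|H^\star\|\le M,\qquad H^\star_P=h_P\quad\text{for }P\notin\mathfrak D. \tag{2}
$$

Throughout, $\hat H$ is a known traceless estimate with no terms in $\hat{\mathfrak D}$. Its number of terms and its coefficients are at most $\mathrm{poly}(M/\varepsilon)$. We put $R=H^\star-\hat H$.

### 1. Effective evolution

A *code* is an isometry $V$ from a logical space into the probe and ancillas such that $V^\dagger PV\approx B_P$ for every probe Pauli $P\ne I$. We require the $B_P$ to be known Hermitian operators of norm at most $\mathrm{poly}(M/\varepsilon)$, with

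$$
B_P=0\quad(P\in\hat{\mathfrak D}),\qquad\tau(B_PB_Q)=0\quad(P\ne Q).
$$

The code has *leakage* $\lambda\le1$ if the sum of $\|B_P\|_2^2$ over any $M_D+1$ or fewer distinct Paulis is at most $\lambda$. Write $B(X)=\sum_{P\ne I}X_PB_P$.

A *cycle* of duration $u$ consists of three steps.

1. Encode with $V$ and apply $e^{u\mathcal L}$ to the probe.
2. Test the projectors $\Pi_j=E_jVV^\dagger E_j$ in the order $j=0,1,\dots$. At the first success, apply $E_j$ and decode. If all tests fail, reject.
3. Apply $e^{iuB(\hat H)}$, up to first-order product-formula error.

A *run* of length $t$ applies $t/u$ cycles to the logical half of $|I\rangle\!\rangle$. It is accepted if no cycle rejects.

**Lemma 2 (Heralded reshaping).** Suppose $t\le\mathrm{poly}(M/\varepsilon)$ and $\gamma t\le1/10$. For a sufficiently small inverse polynomial $u$, a run is accepted with probability at least $1/2$. The accepted state has infidelity at most $5\lambda\gamma t$, plus a negligible term, with $|e^{-itB(R)}\rangle\!\rangle$.

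*Proof.* **The generator.** The accepted outcomes of step 2 have Kraus operators

$$
D_j=V^\dagger E_j(I-\Pi_{j-1})\cdots(I-\Pi_0).
$$

They satisfy $D_0V=I$, $D_jV=0$ for $j\ge1$, and $\sum_jD_j^\dagger D_j\preceq I$. Since $\|\mathcal L\|_\diamond\le2M$, an accepted cycle equals $\mathrm{id}+u\mathcal G$ up to diamond-norm error $u^2\,\mathrm{poly}(M/\varepsilon)$. With $C_{\mu j}=D_jL_\mu V$,

$$
\mathcal G(\rho)=-i[V^\dagger HV-B(\hat H),\rho]-\tfrac12\sum_\mu\{V^\dagger L_\mu^\dagger L_\mu V,\rho\}+\sum_{\mu,j}C_{\mu j}\rho C_{\mu j}^\dagger. \tag{3}
$$

The semigroup $e^{t\mathcal G}$ is completely positive and trace-nonincreasing. By telescoping, it describes the run up to negligible error.

Expanding the product in $D_j$ gives

$$
D_j=V^\dagger E_j-\sum_{j'<j}(V^\dagger E_jE_{j'}V)D_{j'}.
$$

Each factor in parentheses is $\approx0$, because $E_jE_{j'}\in\hat{\mathfrak D}$ up to phase. With $z_{\mu j}=\tau(E_jS_\mu)$, it follows that

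$$
F_{\mu j}:=C_{\mu j}-z_{\mu j}I\approx B(E_jW_\mu).
$$

Substituting into (3) gives $\mathcal G(\rho)=-A\rho-\rho A^\dagger+\sum F_{\mu j}\rho F_{\mu j}^\dagger$, where

$$
A=iV^\dagger HV-iB(\hat H)+\tfrac12\sum_\mu V^\dagger L_\mu^\dagger L_\mu V-\sum_{\mu,j}\Big(\tfrac12|z_{\mu j}|^2I+\bar z_{\mu j}F_{\mu j}\Big).
$$

Now use $\sum_j\bar z_{\mu j}E_j=S_\mu^\dagger$ and $V^\dagger S_\mu^\dagger S_\mu V\approx\sum_j|z_{\mu j}|^2I$. We obtain

$$
A\approx iB(R)+\tfrac\gamma2I+\tfrac12B(K),\qquad A+A^\dagger\succeq\sum F_{\mu j}^\dagger F_{\mu j}. \tag{4}
$$

The second relation is exact and expresses that the trace does not increase.

**The size of the weak terms.** Positivity gives $|K_P|\le\gamma$. Cauchy–Schwarz gives $\|K\|\le M_D\gamma$, so $\sum_P|K_P|^2\le M_D\gamma^2$. Orthogonality and the definition of leakage now yield

$$
\|B(K)\|_2^2=\sum_{P\ne I}|K_P|^2\|B_P\|_2^2\le\lambda\gamma^2,
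$$

$$
\sum_{\mu,j}\|B(E_jW_\mu)\|_2^2=\sum_{P\in\mathcal S_D\setminus\hat{\mathcal S}}a_{PP}\sum_j\|B_{E_jP}\|_2^2\le\lambda\gamma. \tag{5}
$$

**The output state.** We omit negligible terms from here on. Define

$$
\phi_s=e^{-sA}|I\rangle\!\rangle,\qquad\psi_s=e^{-\gamma s/2}|e^{-isB(R)}\rangle\!\rangle,\qquad\chi_s=\phi_s-\psi_s.
$$

Then $\dot\chi_s=-A\chi_s-(A-iB(R)-\gamma/2)\psi_s$. By (1), (4) and the bound on $B(K)$, the last term has norm at most $\alpha=\sqrt\lambda\,\gamma/2$. Therefore

$$
\frac d{ds}\|\chi_s\|^2\le-\sum\|F_{\mu j}\chi_s\|^2+2\alpha\|\chi_s\|.
$$

This gives first $\|\chi_s\|\le\alpha s$, and then

$$
\|\chi_t\|^2+\int_0^t\sum\|F_{\mu j}\chi_s\|^2\,ds\le\alpha^2t^2.
$$

By Duhamel's formula, the unnormalized output is

$$
\phi_t\phi_t^\dagger+\int_0^te^{(t-s)\mathcal G}\Big(\sum F_{\mu j}\phi_s\phi_s^\dagger F_{\mu j}^\dagger\Big)ds.
$$

The integral is positive. By (1) and (5), its trace is at most $2\lambda\gamma t+2\int_0^t\sum\|F_{\mu j}\chi_s\|^2ds$. The total weight orthogonal to $\psi_t$ is thus at most $2\lambda\gamma t+2\alpha^2t^2\le2.05\,\lambda\gamma t$. The acceptance probability is at least $\|\phi_t\|^2\ge(e^{-0.05}-0.05)^2>1/2$. Dividing proves the claim. ∎

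### 2. Code construction

**Lemma 3 (Compensation).** Let $\mathcal H_0$ be an $n$-qubit reference, and let $Y=\sum_{Q\ne I}Q^T\otimes Y^{(Q)}$ be Hermitian on $\mathcal H_0$ and the logical space. Suppose $Y$ is a known sum of $\mathrm{poly}(M/\varepsilon)$ Pauli strings with bounded coefficients, and $\tau\cosh(\theta Y)\le e^{\theta/4}$. Then a polynomial-size circuit implements an isometry $V$ with $V^\dagger PV\approx Y^{(P)}$ for all $P\ne I$.

*Proof.* By Markov's inequality, a fraction at most $2e^{-\theta/4}$ of the eigenvalues of $Y$ lie outside $[-\frac12,\frac12]$. Clipping them to this interval gives $Y'\approx Y$.

Let $X$ prepare the probe and $\mathcal H_0$ in $|\Phi\rangle$ and then apply $\sqrt{I+Y'}$. With $\tau_0$ the normalized partial trace over $\mathcal H_0$,

$$
X^\dagger PX=\tau_0\big(P^T(I+Y')\big).
$$

Since $\tau_0$ contracts $\|\cdot\|_2$, we get $X^\dagger X\approx I$ and $X^\dagger PX\approx Y^{(P)}$ for $P\ne I$.

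The operator $\sqrt{I+Y'}/2$ is a Lipschitz function of $Y$ of norm below one. It can be block-encoded, with negligible operator-norm error and polynomially many gates, by simulating $Y$, estimating its eigenvalue, rotating a flag and uncomputing [20]. This gives a circuit whose flag-zero block is $X/2$.

One round of oblivious amplitude amplification turns a block $Z$ into $3Z-4ZZ^\dagger Z$ [21]. The resulting circuit is an exact isometry $V$, whose flag-zero block is $X+\frac12X(I-X^\dagger X)\approx X$. Because $X^\dagger X\approx I$, its other blocks are $\approx0$. Hence $V^\dagger PV\approx X^\dagger PX$. ∎

**Lemma 4 (Two codes).** The following codes have polynomial-size circuits. The *target* of a run is the state $|e^{-itB(R)}\rangle\!\rangle$ of Lemma 2.

(a) Let $N\ge4\theta M$, and let $0\preceq\omega\preceq I$ be diagonal on a clock of dimension $O(\ell)$. There is a code of leakage $M_D/M$ for which a run of length $2Ns$ has target $|e^{-is\,\omega\otimes R}\rangle\!\rangle^{\otimes N}$.

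(b) Let $k\ge\theta$, and let $(P_j)$ be a list of at most $k$ Paulis outside $\hat{\mathfrak D}\cup\{I\}$, with repetitions allowed. There is a code of leakage $1$ for which a run of length $2s\sqrt{\theta k}$ has target $\bigotimes_j|e^{-isR_{P_j}\sigma^z}\rangle\!\rangle$. If the $P_j$ are distinct and $k\ge M$, it has leakage $M_D/M$.

Here $N,k\le\mathrm{poly}(M/\varepsilon)$.

*Proof.* (a) The logical space has $N$ sites, each consisting of a clock and $n$ data qubits. Put $\bar P=N^{-1}\sum_j(\omega\otimes P)_j$.

The isometry $V_+$ prepares the probe and a reference in $|\Phi\rangle$, and an index $j$ in uniform superposition. Controlled on clock $j$, it prepares a flag in $\sqrt{1-\omega}\,|0\rangle+\sqrt\omega\,|1\rangle$. If the flag is $1$, it swaps the probe with data register $j$. Thus $V_+^\dagger PV_+=\bar P$ for all $P\ne I$.

Next take $Y=-\sum_{Q\in\hat{\mathfrak D}}Q^T\otimes\bar Q$. By Pauli orthogonality, its $N$ site contributions satisfy Lemma 1 with $b=M/N$ and $v=M/N^2$. Hence

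$$
\tau\cosh(\theta Y)\le e^{M\theta^2/N}\le e^{\theta/4}.
$$

Let $V_-$ be the isometry from Lemma 3, padded to the same output space as $V_+$. Put $V=(|0\rangle V_++|1\rangle V_-)/\sqrt2$. Then $B_P=0$ on $\hat{\mathfrak D}$ and $B_P=\bar P/2$ elsewhere. These operators are orthogonal and satisfy $\|B_P\|_2^2\le1/(4N)$, which gives the leakage. Finally, $B(R)=(2N)^{-1}\sum_j(\omega\otimes R)_j$.

(b) Use one logical qubit for each list entry. Take $Y=c\sum_jP_j^T\otimes\sigma_j^z$ with $c=(4\theta k)^{-1/2}$. Lemma 1 with $b=c$ and $v=c^2$ verifies the hypothesis of Lemma 3. The resulting operators $B_P=c\sum_{j:P_j=P}\sigma^z_j$ are orthogonal, and $\|B_P\|_2^2$ is $c^2$ times the multiplicity of $P$. This gives both leakage bounds, and $B(R)=c\sum_jR_{P_j}\sigma_j^z$. ∎

## Appendix D: Dissipator Structure Learning

**Lemma 5 (Adaptive structure learning).** Given $1\le\Lambda\le\mathrm{poly}(\ell)$, a Clifford procedure outputs a set $\hat{\mathcal S}$ and a number $T$. With probability at least $0.99$, it uses evolution time $O(\ell\Lambda T)$, and

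$$
\hat{\mathcal S}\subseteq\mathcal S_D,\qquad
\gamma\le\frac{\varepsilon^2T}{\Lambda M},\qquad
\frac{\sqrt M}\varepsilon\le T\le\min\Big\{\frac{2\sqrt{MM_D}}\varepsilon,\;8\Lambda T_\star\Big\}. \tag{6}
$$

*Proof.* Apply $e^{u\mathcal L}$ to half of $|\Phi\rangle$ and measure in the Bell basis. Up to total variation error $O(M^2u^2)$, the outcome is $P\ne I$ with probability $ua_{PP}$. Over total time $t$ these errors sum to $O(M^2ut)$. This is negligible for a small inverse polynomial $u$, so we may use the stated distribution.

For $T=\sqrt M/\varepsilon,\;2\sqrt M/\varepsilon,\;4\sqrt M/\varepsilon,\dots$, up to $2M/\varepsilon$, put $g=\varepsilon^2T/(\Lambda M)$ and do the following.

1. Sample for time $4\theta\Lambda T$. Let $\hat{\mathcal S}$ be the set of nonidentity outcomes.
2. Sample for a further time $\theta/g\le\theta\Lambda T$. Stop if at most $\theta/2$ outcomes fall outside $\hat{\mathcal S}\cup\{I\}$.

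Except with probability $Me^{-\theta}$, step 1 finds every Pauli of rate at least $1/(4\Lambda T)$. In that case $\gamma\le\Gamma(1/(4\Lambda T))$.

The count in step 2 has mean $\theta\gamma/g$. By Chernoff bounds, except with probability $e^{-\theta/12}$, the procedure continues if $\gamma>g$ and stops if $\gamma\le g/4$.

The inequality $\gamma\le g/4$ holds once $T\ge\sqrt{MM_D}/\varepsilon$, because $\Gamma(\nu)\le M_D\nu$. For any $\nu$, it also holds once $T\ge\max\{1/\nu,\,4\Lambda M\Gamma(\nu)/\varepsilon^2\}$. A union bound over the $O(\ell)$ iterations proves (6), and the times sum geometrically. ∎

## Appendix E: HDD Learning

**Theorem 1 (Ansatz-free HDD learning).** Given $M$ and $\varepsilon$, there is an algorithm with the following guarantees. The first two hold jointly with probability at least $0.9$.

1. *(Accuracy)* Its output satisfies $|\hat H_P-h_P|\le\varepsilon$ for every $P\notin\mathfrak D$, where $h_P=0$ outside $\mathcal S_H$.
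2. *(Total evolution time)* It uses time $\tilde O(T_\star)$.
3. *(Other resources)* Its gate count, ancilla count, classical processing and inverse time step are $\mathrm{poly}(n,M,1/\varepsilon)$.

To reach failure probability $\delta$, interleave $O(\log(1/\delta))$ independent copies, stop when three quarters have finished, and take coefficientwise medians of their outputs.

Subsections 1–3 assume that every run returns its target exactly. Subsection 4 removes this assumption and proves the theorem.

### 1. Candidate identification via Bell sampling

Choose $q=\Theta(\ell)$, with a large constant, such that $q+1$ is a power of two. Put $p=2(q+1)$. Let $\omega$ have eigenvalues $\omega_j=(1-\cos(j\pi/q))/2$ for $0\le j\le q$.

**Lemma 6 (Sampling squared coefficients).** Suppose $\|R\|_p\le\eta$. There is a known $w$, with $\eta\le w\le\tilde O(\eta)$, and a measurement of $|e^{-i\omega\otimes R/\eta}\rangle\!\rangle$ with the following distribution, up to negligible total variation error. It returns each $P$ with probability $R_P^2/w^2$, and a blank otherwise.

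*Proof.* Let $v_j$ be the derivative at $0$ of the Lagrange basis polynomial for the node $\omega_j$. Then $\sum_jv_jf(\omega_j)=f'(0)$ whenever $\deg f\le q$. The sign of $v_j$ is $(-1)^{j+1}$. Taking $f$ to be the Chebyshev polynomial $\cos(q\arccos(1-2x))$ therefore gives $\sum_j|v_j|=2q^2$. Taylor's theorem now implies, for every real $x$,

$$
\Big|\sum_jv_je^{-i\omega_jx}+ix\Big|\le\frac{2q^2|x|^{q+1}}{(q+1)!}.
$$

Put $w=\eta\sqrt{(q+1)\sum_jv_j^2}$, so that $2q^2\le w/\eta\le2q^2\sqrt{q+1}$. Projecting the clock and its reference onto the direction $\sum_jv_j|jj\rangle$ leaves the vector

$$
\frac\eta w\sum_jv_j|e^{-i\omega_jR/\eta}\rangle\!\rangle.
$$

Since $\|R^{q+1}\|_2=\|R\|_p^{q+1}\le\eta^{q+1}$, this vector is within $1/(q+1)!$ of $-i|R\rangle\!\rangle/w$. Measure it in the Bell basis. Report a blank if the projection fails or the outcome lies in $\hat{\mathfrak D}\cup\{I\}$. ∎

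### 2. Estimating a reciprocal

The state $|e^{-isr\sigma^z}\rangle\!\rangle=\cos(sr)|I\rangle\!\rangle-i\sin(sr)|\sigma^z\rangle\!\rangle$ admits two useful measurements. A *sine shot*, in the basis $(|I\rangle\!\rangle\mp i|\sigma^z\rangle\!\rangle)/\sqrt2$, returns $\pm1$ with mean $\sin(2sr)$. A *survival test* finds $|I\rangle\!\rangle$ with probability $\cos^2(sr)$.

Put $s_l=2^ls_0$, and start from $\xi=0$. For $l=0,\dots,m-1$, take a sine shot at duration $s_l$ and add $s_l$ times its outcome to $\xi$. Then perform a survival test on a fresh copy at duration $s_l$, and stop if it fails.

**Lemma 7 (Reciprocal estimator).** If $0<|r|\le1/s_0$, step $l$ is reached with probability $\pi_l\le2/(rs_l)^2$, and

$$
|r^2\,\mathbb E\xi-r|\le|r|^3s_0^2+\frac1{s_m},\qquad r^2\,\mathbb E\xi^2\le8m,\qquad|\xi|\le s_m.
$$

*Proof.* Put $x=rs_0$. For $0<|x|\le1$, we have $x^2/\sin^2x\le2$ and $|x\cot x-1|\le x^2$. The double-angle formula gives

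$$
\pi_l=\prod_{l'<l}\cos^2(rs_{l'})=\frac{s_0^2\sin^2(rs_l)}{s_l^2\sin^2x}\le\frac2{(rs_l)^2}.
$$

Because $\sin(2y)\sin^2y=\frac12\sin2y-\frac14\sin4y$, the mean telescopes:

$$
\mathbb E\xi=\sum_{l<m}\pi_ls_l\sin(2rs_l)=\frac{s_0^2}{\sin^2x}\sum_{l<m}\Big[\frac{\sin(2rs_l)}{2s_l}-\frac{\sin(2rs_{l+1})}{2s_{l+1}}\Big].
$$

Hence

$$
r^2\,\mathbb E\xi=r\,x\cot x-\frac{x^2}{\sin^2x}\cdot\frac{\sin(2rs_m)}{2s_m},
$$

which proves the bias bound. If the last step reached is $l$, then $|\xi|\le2s_l\le s_m$. Thus $\mathbb E\xi^2\le4\sum_l\pi_ls_l^2\le8m/r^2$. ∎

### 3. Halving the residual norm

**Lemma 8 (One round).** Suppose $\|R\|_p\le\eta$ and the support of $\hat H$ lies in that of $H^\star$. Runs of total length $\tilde O(M/\eta)$ produce an operator $\Delta$ such that, except with negligible probability, the support of $\Delta$ lies in that of $H^\star$ and $\|R-\Delta\|_p\le\eta/2$.

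*Proof.* For a large constant $C'$, set

$$
N=\lceil C'\ell^3Mw^2/\eta^2\rceil,\qquad s_0=\frac1{4\eta},\qquad m=\lceil\log_2(64M)\rceil.
$$

Then $16M/\eta\le s_m\le32M/\eta$.

One run of Lemma 4(a), of length $2N/\eta$, gives $N$ independent samples $P_j$ from Lemma 6. For each nonblank sample, apply Lemma 7 with $r=R_{P_j}$ to obtain $\xi_j$. This is allowed because $|R_P|\le\|R\|_2\le\eta$. With blanks contributing zero, output

$$
\Delta=\frac{w^2}N\sum_{j=1}^N\xi_jP_j.
$$

**Time.** We perform step $l$ for all surviving samples together, using two runs of Lemma 4(b). Since $R$ has at most $M$ terms, the expected number of survivors is at most

$$
N\sum_{P:R_P\ne0}\frac{R_P^2}{w^2}\cdot\frac2{R_P^2s_l^2}\le\frac{2NM}{w^2s_l^2}.
$$

Use the list size $k_l=\lceil4NM/(ws_l)^2\rceil\ge C'\ell^3/256\ge\theta$, and halt if it is exceeded. By a Chernoff bound, this has probability at most $e^{-k_l/6}$. Each of the $2m$ runs has length $2s_l\sqrt{\theta k_l}=\tilde O(M/\eta)$.

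**Bias.** Up to these negligible events, the summands of $\Delta$ are independent and identically distributed. Lemma 7 gives

$$
\|\mathbb E\Delta-R\|\le s_0^2\sum_P|R_P|^3+\frac M{s_m}\le\frac\eta8.
$$

**Fluctuations.** Since $P_j^2=I$, the centered summands satisfy Lemma 1 with trivial $\mathcal H_j$ and

$$
b=\frac{2w^2s_m}N\le\frac{64\eta}{C'\ell^3},\qquad Nv=\frac{8mMw^2}N\le\frac{8m\eta^2}{C'\ell^3}.
$$

Take $\vartheta=8p/\eta$. Because $m,p=O(\ell)$, a large $C'$ ensures $\vartheta b\le1$ and $Nv\vartheta^2\le1$. The inequality $x^p\le p!\cosh x$ then gives

$$
\mathbb E\|\Delta-\mathbb E\Delta\|_p^p\le e\,p!\,\vartheta^{-p}\le e\,(\eta/8)^p.
$$

By Markov's inequality, $\|\Delta-\mathbb E\Delta\|_p\le\eta/4$ except with probability $e\,2^{-p}$. Adding the bias completes the proof. ∎

### 4. Full learning algorithm

*Proof of Theorem 1.* Apply Lemma 5, with $\Lambda$ fixed below, and condition on (6). Put $\eta_\star=\varepsilon^2T$, so that $M/\eta_\star\le T$. Start from $\hat H=0$, and repeat each run until it is accepted.

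**Stage I: norm reduction.** By (2), initially $\|R\|_p\le M$. Apply Lemma 8 at the scales $\eta=2^j\eta_\star$, from the first one that is at least $M$ down to $2\eta_\star$. Add $\Delta$ to $\hat H$ after each round. At the end $\|R\|_p\le\eta_\star$, and the total run length is $\tilde O(M/\eta_\star)$.

**Stage II: candidate identification.** Use the values $w,N$ for $\eta=\eta_\star$. Draw at least $w^2\varepsilon^{-2}\ln(100M)$ samples from Lemma 6, in runs of $N$ samples each. With probability at least $0.99$, every $P$ with $|R_P|>\varepsilon$ appears. The resulting list has at most $M$ distinct Paulis; halt if it has more. The total run length is $\tilde O(M/\eta_\star+\eta_\star/\varepsilon^2)=\tilde O(T)$.

**Stage III: coefficient learning.** For $\beta=\eta_\star,\eta_\star/2,\dots$, while $\beta>\varepsilon$, we reduce the bound on the listed $|R_P|$ from $\beta$ to $\beta/2$. Put

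$$
s=\min\Big\{\frac1{2\beta},\;\frac{\sqrt M}{\eta_\star}\Big\}.
$$

Take $O(\theta/(s\beta)^2)$ sine shots for every listed Pauli, using Lemma 4(b) with $k=\lceil\theta M\rceil$. By Hoeffding's inequality, each $\sin(2sR_P)$ is estimated within $s\beta/2$, except with negligible probability.

We have $|2sR_P|\le1$, and $\arcsin$ is $2$-Lipschitz on $[-\sin1,\sin1]$. Clipping to that interval and inverting therefore estimates $R_P$ within $\beta/2$. Add these estimates to $\hat H$. This level has total run length

$$
\tilde O\Big(\frac{\sqrt M}{s\beta^2}\Big)=\tilde O\Big(\frac{\sqrt M}\beta+\frac{\eta_\star}{\beta^2}\Big)\le\tilde O(T).
$$

After the last level, $|R_P|\le\varepsilon$ for all $P$. By (2), this is the required accuracy.

**Imperfect runs.** Given $T$, the schedule of run lengths is deterministic. There is a $\Lambda_0=\mathrm{poly}(\ell)$, independent of $\Lambda$, with three properties:

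- Stage I has total length at most $\Lambda_0M/\eta_\star$.
- Each later run has length at most $\Lambda_0M/\eta_\star$ and leakage $M_D/M$.
- The later runs have total length at most $\Lambda_0T$.

Choose $\Lambda=10^6\Lambda_0$. By (6), $\gamma\le\eta_\star/(\Lambda M)$. On every measurement history, $\hat H$ is polynomially bounded and avoids $\hat{\mathfrak D}$. Hence Lemma 2 applies to every run on every history. Up to negligible terms, its infidelity bounds $f_j$ satisfy

$$
\sum_jf_j\le5\gamma\Big(\frac{\Lambda_0M}{\eta_\star}+\frac{M_D}M\Lambda_0T\Big)\le\frac{5\Lambda_0}\Lambda\Big(1+\frac{M_D\,\varepsilon^2T^2}{M^2}\Big)\le\frac{25\Lambda_0}\Lambda.
$$

The last step uses $\varepsilon^2T^2\le4MM_D$ and $M_D^2\le M$.

Conditioned on any history, the real and ideal outcome distributions of run $j$ have Bhattacharyya coefficient at least $\sqrt{1-f_j}$. By backward induction, the coefficient of the full transcripts is at least $\prod_j\sqrt{1-f_j}$. Their total variation distance is therefore at most $(\sum_jf_j)^{1/2}<0.01$.

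Repeating rejected runs at most doubles the expected time. Halting at $200$ times the scheduled total adds failure probability at most $0.01$. The failure probabilities sum to less than $0.1$, and the total time is $\tilde O(T)=\tilde O(T_\star)$. There are polynomially many cycles, each with a polynomial-size circuit. ∎

## Appendix F: Optimality of the Sparsity Dependence

**Theorem 2 (Lower bound).** Let $m_H\ge m_D$, $M=m_H+m_D^2\ge512$ and $\varepsilon\le10^{-5}M^{-2}$. Consider resolvable Lindbladians with $|\mathcal S_H|\le m_H$ and $|\mathcal S_D|\le m_D$. Suppose that, for each of them, a protocol learns the HDD coefficients to accuracy $\varepsilon$ within time $T$ with probability at least $0.9$. Then $T=\Omega(\sqrt M/\varepsilon)$. This holds on $O(\log M)$ qubits, with arbitrary adaptive controls and quantum memory.

We force the protocol to halt at time $T$. By slicing queries and adding dummy ones, we may assume, to arbitrary accuracy, that it makes a fixed number of equally long queries of total duration $T$.

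### 1. A hard Hamiltonian family

Let $d=2^n\ge8$ and $k=(d-1)^2$. For nonzero $\alpha,\beta\in\{0,1\}^n$, let $P_{\alpha\beta}$ be the Hermitian Pauli proportional to $X^\alpha Z^\beta$. For $x\in\{\pm1\}^k$, put

$$
H_x=2\varepsilon\sum_{\alpha,\beta}x_{\alpha\beta}P_{\alpha\beta}.
$$

**Lemma 9.** Let $x$ be uniform, and let a protocol query $e^{-itH_x}$ for total time $T\le k/(48000\,\varepsilon d)$. It outputs a string within Hamming distance $k/4$ of $x$ with probability less than $1/2$.

*Proof.* For a unit vector $\psi$, we have $\sum_P\langle\psi|P|\psi\rangle^2=d$. Hoeffding's inequality gives

$$
\Pr\big[|\langle\psi|H_x|\psi\rangle|>8\varepsilon d\big]\le2e^{-8d}.
$$

A union bound over a $1/4$-net of size $9^{2d}$ shows that $\|H_x\|\le16\varepsilon d$ with probability at least $0.9$. Call such $x$ good.

Purify the protocol and expand its final state in powers of $H_x$. The term of order $j$ is a polynomial of degree at most $j$ in $x$, with norm at most $(\|H_x\|T)^j/j!$. For good $x$ we have $\|H_x\|T\le k/3000$. The terms with $j>k/100$ then have total norm at most $\sum_{j\ge1}(e/30)^j<0.1$.

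The other terms lie in a subspace independent of $x$, of dimension at most $\sum_{j\le k/100}\binom kj\le2^{0.081k}$. Let $\Pi$ project onto it.

Let $O_x$ be the measurement operator for an output within distance $k/4$ of $x$. A Hamming ball of that radius has at most $2^{0.812k}$ points, so $\sum_xO_x\preceq2^{0.812k}I$. For good $x$, the success probability is at most $2\,\mathrm{tr}(O_x\Pi)+0.02$. Since $k\ge49$, the average success probability is at most $0.1+2\cdot2^{-0.1k}+0.02<1/2$. ∎

### 2. Hiding the family in the dissipator

*Proof of Theorem 2.* If $m_H\ge M/2$, take the largest power of two $d$ with $(d-1)^2\le m_H$, and no dissipation. Learning $H_x$ to accuracy $\varepsilon$ reveals $x$, so Lemma 9 gives the claim.

Otherwise $m_D^2\ge M/2$. Take the largest power of two $d$ with $2d\le m_D$. Then $d\ge8$ and $d=\Omega(\sqrt M)$. We may assume $T\le d/\varepsilon$.

Let $\mathcal L_x$ have Hamiltonian $H_x$ and jumps $X^\alpha$ for $\alpha\ne0$. For each $\beta\ne0$, let $\mathcal L_{x,\beta}$ have Hamiltonian $H_{x,\beta}$ and jumps $X^\alpha+W_\alpha$, where

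$$
H_{x,\beta}=2\varepsilon\sum_\alpha x_{\alpha\beta}P_{\alpha\beta},\qquad
W_\alpha=-2i\varepsilon\,X^\alpha\sum_{\beta'\ne0,\beta}x_{\alpha\beta'}P_{\alpha\beta'}.
$$

The dissipator support of $\mathcal L_{x,\beta}$ consists of the $X^\alpha$ and the $Z^{\beta'}$ with $\beta'\ne0,\beta$. Hence all $d-1$ terms of $H_{x,\beta}$ are HDD. Both sparsity budgets and the coefficient bounds hold. The rates other than $1$ sum to at most $4\varepsilon^2d^2\le\varepsilon/\sqrt M$, so $\mathcal L_{x,\beta}$ is resolvable. Moreover,

$$
H_x=H_{x,\beta}+\frac i2\sum_\alpha\big(X^\alpha W_\alpha-W_\alpha^\dagger X^\alpha\big). \tag{7}
$$

We now compare the two evolutions by the method of [23] and [1, Appendix F]. Introduce an inaccessible qubit in $|+\rangle$ that selects the Hamiltonian and jumps of $\mathcal L_{x,\beta}$ or of $\mathcal L_x$. Let $\Xi$ be twice the off-diagonal block of the joint state.

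Positivity implies that $\Xi$ has trace norm at most one. It also implies that $|\mathrm{tr}\,\Xi|$ is at most the root fidelity of the learner's two states. Initially $\mathrm{tr}\,\Xi=1$, and the learner's operations preserve this trace. During a query, with $L_\alpha=X^\alpha+W_\alpha$,

$$
\frac d{dt}\mathrm{tr}\,\Xi=\mathrm{tr}\Big[\Big(i(H_x-H_{x,\beta})+\sum_\alpha\big(X^\alpha L_\alpha-\tfrac12L_\alpha^\dagger L_\alpha-\tfrac12I\big)\Big)\Xi\Big]=-\frac12\sum_\alpha\mathrm{tr}\big(W_\alpha^\dagger W_\alpha\Xi\big).
$$

The second equality is (7). Since $\sum_\alpha\|W_\alpha\|^2\le4\varepsilon^2d^3$, the final root fidelity is at least $1-2\varepsilon d^4\ge1-2\cdot10^{-5}$. The two output distributions thus differ by less than $0.01$ in total variation.

Run the protocol on $\mathcal L_x$ and read off the signs of its estimates. For each $\beta$, the whole row $(x_{\alpha\beta})_\alpha$ is correct with probability at least $0.89$. The expected fraction of wrong signs is therefore at most $0.11$. By Markov's inequality, at most $k/4$ signs are wrong with probability at least $0.56$.

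The dissipator of $\mathcal L_x$ does not depend on $x$. The Trotter formula therefore simulates this experiment to any accuracy from $e^{-itH_x}$, with the same total time. Lemma 9 gives $T>k/(48000\,\varepsilon d)=\Omega(\sqrt M/\varepsilon)$. ∎

## Appendix G: Learning with Clifford Operations

**Theorem 3 (Clifford HDD learning).** With probability at least $0.9$, all HDD coefficients can be learned to accuracy $\varepsilon$ in total evolution time $\tilde O(M/\varepsilon)$. The algorithm uses Clifford operations, $n+1$ ancillas and polynomial classical processing.

*Proof.* Bell sample as in Lemma 5 for time $O(\ell\sqrt M/\varepsilon)$. With probability at least $0.99$, this gives $\hat{\mathcal S}\subseteq\mathcal S_D$ containing every Pauli of rate at least $\varepsilon/\sqrt M$. Then $\gamma\le\varepsilon$.

**Isolation.** For any Paulis $g_1,\dots,g_b$, the checks $g_j\otimes g_j^T$ on the probe and an $n$-qubit reference commute. They can be measured with one further, reusable ancilla. Their code space is spanned by the $|Q\rangle\!\rangle$ with $Q$ in the set $\Omega$ of Paulis commuting with every $g_j$.

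After each short evolution, measure the checks. Apply an element of $\hat{\mathcal S}\cup\{I\}$ with the observed syndrome, and reject if there is none.

Say that $\Omega$ *isolates* a nonidentity $P\notin\mathfrak D$ if it contains $P$ and no other element of $\mathcal S_H\cup\mathfrak D$. In that case the elements of $\mathcal S_D$ have distinct nonzero syndromes, and (3) with $\hat H=0$ becomes

$$
\mathcal G(\rho)=-ih_P[P,\rho]-\gamma\rho.
$$

Start from $|\Phi\rangle$ and evolve for time $t$. Up to negligible error, the experiment is accepted with probability $e^{-\gamma t}$ and yields

$$
\cos(h_Pt)|I\rangle\!\rangle-i\sin(h_Pt)|P\rangle\!\rangle. \tag{8}
$$

**Candidate identification.** Draw $b=\lceil\log_2(2M)\rceil$ uniform Paulis $g_j$. A fixed $P$ lies in $\Omega$ with probability $2^{-b}\ge1/(4M)$. Given this, each other nonidentity Pauli lies in $\Omega$ with probability $2^{-b}\le1/(2M)$. Since $|\mathcal S_H\cup\mathfrak D|\le M$, a fixed HDD term is isolated with probability at least $1/(8M)$.

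Choose $t$ uniformly in $[0,2/\varepsilon]$ and Bell measure the output. If $|h_P|>\varepsilon$, then $\mathbb E\sin^2(h_Pt)\ge3/8$, and the acceptance probability is at least $e^{-2}$. Thus $O(M\ell)$ independent experiments find every such HDD term with probability at least $0.99$. They take time $O(M\ell/\varepsilon)$ and return $O(M\ell)$ candidates.

**Coefficient learning.** For each candidate $P$, choose $2n-1$ checks with $\Omega=\{I,P\}$. This isolates $P$ whenever $P\notin\mathfrak D$. If $g$ anticommutes with $P$, the Pauli observables $g\otimes g^T$ and $igP\otimes g^T$ have means $\cos(2h_Pt)$ and $\sin(2h_Pt)$ in the state (8).

Robust phase estimation [22] uses $O(\theta)$ such measurements at each of $O(\ell)$ doubling durations $t\le O(1/\varepsilon)$. It returns $h_P$ within $\varepsilon$, except with negligible probability. Acceptance has constant probability at these durations, so a budget of $\tilde O(1/\varepsilon)$ per candidate suffices for every $P\notin\mathfrak D$.

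Report zero for any candidate that exceeds its budget and for every Pauli that is not a candidate. The total time is $\tilde O(M/\varepsilon)$. ∎
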